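# Parallel Query Optimization Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of query response time on $p$ identical time-shared processors in the model of Chekuri, Hasan and Motwani. A plan is a weighted tree of operators joined by pipelining and blocking edges, and sending data between processors costs CPU time at both ends. We give a polynomial-time algorithm for arbitrary such trees. Its performance ratio is $8+\epsilon$ when every operator must run on one processor, and $16+\epsilon$ when operators may be partitioned. These schedules let the speed of a pipeline vary over time; with constant speeds the ratios are $35+\epsilon$ and $70+\epsilon$. The same ratios hold when the algorithm must also choose the plan from a given AND/OR graph. The running time is then polynomial in the size of that graph, the size of its largest plan, and $p$. We also show that the general problem, unlike the purely pipelined one, has no polynomial-time approximation scheme unless P = NP.

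## 1 Introduction

A parallel query optimizer chooses a plan, decides where its operators run, and decides when they run. These decisions interact through communication. Placing a consumer next to its producer saves the cost of moving data, but it also commits a processor to work that may become available only much later.

Chekuri, Hasan and Motwani [CHM95] formulated six scheduling problems that capture this trade-off. The operator tree may contain pipelining edges, blocking edges, or both, and partitioning of operators may be forbidden or allowed. They obtained a ratio of 2.87 for the case of a single pipeline without partitioning (POT), and Schuurman and Woeginger [SW00] later gave an approximation scheme for that case. However, a plan with even one hash join or sort contains a blocking edge. We know of no earlier constant ratio for general operator trees, either without partitioning (OT) or with it (OTP).

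This paper gives constant ratios for all six problems. It also removes the assumption that the plan has been chosen beforehand. Given the AND/OR graph of alternatives that a conventional optimizer searches, our algorithm returns a plan and a schedule. It is compared with the best schedule of the best plan in the graph, and it achieves the following ratios for every fixed $\epsilon>0$.

| | No partitioning | Partitioning allowed |
|---|---|---|
| Pipelines may change speed | $8+\epsilon$ | $16+\epsilon$ |
| Each pipeline has constant speed | $35+\epsilon$ | $70+\epsilon$ |

The running time is polynomial in the size of the graph, the size of its largest plan, and the number of processors. As in [CHM95], processors are identical, time-sharing is free, and memory and data placement are not modeled. We complement the algorithm by showing that OT and OTP are NP-hard to approximate within some constant factor greater than 1, even for a single given tree.

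Section 2 defines the model. Section 3 reviews earlier results and introduces *outlines*, a relaxation of schedules with no limit on the number of processors. Section 4 computes a nearly optimal outline over all plans. Section 5 converts an outline into a schedule on $p$ processors without ever moving an operator. Section 6 proves the hardness result, and Section 7 lists open problems.

## 2 A Model for Plans and Schedules

### 2.1 Operator Trees and Communication

An *operator tree* is a rooted tree in which data flows from children to parents. Each edge is *pipelining* or *blocking*. Operator $i$ has weight $t_i$ and edge $ij$ has weight $c_{ij}$. All weights are nonnegative rationals.

**Definition 1** *An* allocation *gives a fraction $a_{ik}\ge 0$ of operator $i$ to processor $k$, where $\sum_{k=1}^p a_{ik}=1$. Operator $i$ costs processor $k$ time $a_{ik}t_i$. Edge $ij$ costs it time $c_{ij}\,h(a_{ik},a_{jk})$, where*
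$$h(x,y)=x(1-y)+y(1-x).$$
*If partitioning is forbidden, every $a_{ik}$ must be 0 or 1.*

These are the costs of [CHM95]. Under a 0-1 allocation, an edge is free if its ends share a processor. Otherwise it costs $c_{ij}$ at each end.

### 2.2 Schedules

**Definition 2** *A* pipeline *is a component of the tree left after deleting the blocking edges. Each blocking edge forms a* transfer. *Pipelines and transfers are called* activities. *The load $L(\tau,k)$ is the cost to processor $k$ of the operators and edges in activity $\tau$.*

The activities form a rooted tree in which each transfer lies between the two pipelines that it connects. A tree of $n$ operators has at most $2n-1$ activities.

**Definition 3** *A* schedule *consists of an allocation, a time interval $I_\tau\subseteq[0,\infty)$ for each activity, and piecewise constant functions $x_{\tau k}(t)\ge0$, such that:*

1. *the interval of an activity ends no later than the interval of its parent begins;*
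2. *$x_{\tau k}$ vanishes outside $I_\tau$ and has integral $L(\tau,k)$;*
3. *$\sum_\tau x_{\tau k}(t)\le1$ for all $k$ and $t$.*

*The* response time *is the time at which the last interval ends. The schedule is* lock-step *if $x_{\tau k}(t)=v_\tau(t)L(\tau,k)$ for some speed $v_\tau(t)$. It is* steady *if, in addition, $v_\tau$ is constant on $I_\tau$.*

The paper [CHM95] describes the timing of general trees only informally, so we cover three readings of it. A general schedule merely confines the operators of a pipeline to a common interval. A lock-step schedule makes them advance together, although they may slow down or pause. A steady schedule uses each processor uniformly, as assumed in [GHK92, GI14]. For a single pipeline, all three give the response time $\max_k L(\tau,k)$ used in [CHM95].

Our algorithms produce lock-step or steady schedules, and we compare them with *general* schedules.

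### 2.3 Plan Spaces

**Definition 4** *A* plan space *is a finite set of operators, some of which are designated as possible roots. Each operator $o$ has a weight and a list of $\deg o$ inputs. Each input has a kind (pipelining or blocking), a weight, and a nonempty set of operators that may supply it. The supply relation is acyclic. A* plan *is an operator tree obtained by choosing a root and, recursively, a supplier for every input.*

This is the AND/OR graph, or memo, of a conventional optimizer [GM93]. It can represent exponentially many plans, and a single operator tree is a special case. We assume that every operator occurs in some plan, and write $n$ for the largest number of operators in a plan. *Polynomial time* means polynomial in $n$, $p$ and the size of the plan space.

## 3 Our Approach

### 3.1 Prior Results

Besides the results for POT mentioned above, [CHM95] gives a ratio of 3.56 for a single pipeline with partitioning, provided that no operator together with its edges exceeds the average processor load.

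Garofalakis and Ioannidis [GI14] treat a richer machine, with several resources at each site. They prove ratios for independent pipelines with given degrees of parallelism, and handle blocking edges heuristically. Verriet [Ver97] studies trees of height two and trees of bounded degree in the LogP model, which has communication overhead but no pipelining. Jansen and Ohnesorge [JO27] obtain a ratio of $2+\epsilon$ for monotone moldable jobs under arbitrary precedence constraints. In their model, the cost of a job does not depend on where its predecessors ran.

On the choice of plan, Ganguly, Hasan and Krishnamurthy [GHK92] observed that response time violates the principle of optimality needed by ordinary dynamic programming. Ganguly, Goel and Silberschatz [GGS96] proposed estimating it from average work and critical path length, in the spirit of the bounds of Graham [Gra69] and Brent [Bre74]. We show that two such numbers determine the response time within a constant factor, once the second accounts for contention among operators that are placed together.

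### 3.2 Outlines

Like [CHM95], we first break the tree into fragments and then assign fragments to processors. In our setting a fragment may span many pipelines, so the first stage must also say something about time.

Reversing time preserves conditions 2 and 3 of Definition 3, as well as the lock-step and steady properties. **Through the end of Section 5, we reverse time.** Thus the root activity runs first, and an activity may start when its parent completes.

**Definition 5** *A* fragmentation *is a set of* cut *edges. The components left by deleting them are* fragments. *Every fragment is* solid, *except that a fragment with one operator may be declared* divisible *if partitioning is allowed. Let $\ell(\tau,g)$ be the total weight of the operators of fragment $g$ in activity $\tau$ and of the cut edges in $\tau$ incident to $g$. Put $w_\tau=\sum_g\ell(\tau,g)$. The* work *is*
$$W=\sum_\tau w_\tau=\sum_i t_i+2\sum_{ij\text{ cut}}c_{ij}.$$

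Let $\mathcal A(g)$ be the set of activities that contain an operator of $g$ or an edge incident to $g$. This is a connected subtree of the activity tree. We call its highest activity $\mathrm{top}(g)$, and say that $g$ *owns* the others.

**Lemma 1** *Every activity has at most one owner.*

**Proof:** Suppose $g$ owns $\tau$. Then $\tau$ and its parent both lie in $\mathcal A(g)$. One of them is a transfer, and the other is a pipeline containing an end $i$ of the transfer's edge. The fragment $g$ contains an end of this edge and an operator of this pipeline. Since $g$ is connected, it contains $i$, and this determines $g$. ∎

**Definition 6** *An* outline *is a fragmentation together with a deadline $e_\tau$ for each activity. Let $s_\tau$ be the deadline of the parent of $\tau$, or 0 at the root. We require $s_\tau\le e_\tau$ and call $(s_\tau,e_\tau)$ the* window *of $\tau$. If $g$ owns $\tau$, the* age *of $\tau$ is $e_\tau-e_{\mathrm{top}(g)}$. Every solid fragment $g$ must satisfy:*

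- **(O1)** *$\ell(\tau,g)\le e_\tau-s_\tau$ for every activity $\tau$.*
- **(O2)** *For every $y\ge0$, the sum of $\ell(\tau,g)$ over activities $\tau$ owned by $g$ and of age at most $y$ is at most $y$.*

*The* length *of the outline is $D=\max_\tau e_\tau$. The outline is* strict *if $s_\tau<e_\tau$ for all $\tau$.*

Let $\kappa=1$ if partitioning is forbidden and $\kappa=2$ if it is allowed.

**Lemma 2** *A tree with a schedule of response time $T$ has an outline of length at most $\kappa T$ and work at most $\kappa pT$.*

**Proof:** Call processor $k$ the *home* of operator $i$ if $a_{ik}>1/2$. Cut every edge except those whose ends have the same home. Declare operators without a home divisible.

Let $g$ be a solid fragment with home $k$. A cut edge $ij$ with $i\in g$ has $a_{ik}>1/2\ge a_{jk}$. Therefore
$$h(a_{ik},a_{jk})=\tfrac12+2\left(a_{ik}-\tfrac12\right)\left(\tfrac12-a_{jk}\right)\ge\tfrac12 .$$
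It follows that $\ell(\tau,g)\le 2L(\tau,k)$. For a 0-1 allocation we have $\ell(\tau,g)\le L(\tau,k)$.

Let $I_\tau$ end at time $C_\tau$, and put $e_\tau=\kappa C_\tau$. Activity $\tau$ runs between the completion of its parent and $C_\tau$, which gives (O1). The activities counted in (O2) all run within time $y/\kappa$ after $C_{\mathrm{top}(g)}$. Their total load on $k$ is thus at most $y/\kappa$, which gives (O2).

The total cost of edge $ij$ over all processors is
$$c_{ij}\sum_k h(a_{ik},a_{jk})=2c_{ij}\Big(1-\sum_k a_{ik}a_{jk}\Big).\tag{1}$$
For a cut edge this is at least $c_{ij}$. Indeed, if one end has no home then $\sum_k a_{ik}a_{jk}\le1/2$, and if the ends have different homes then each home pays at least $c_{ij}/2$. Under a 0-1 allocation a cut edge costs exactly $2c_{ij}$. Hence $W\le\kappa\sum_{\tau,k}L(\tau,k)\le\kappa pT$. ∎

## 4 The FindOutline Algorithm

We now search all plans for an outline of given length and least work. The obstacle is (O2), which places a budget on each fragment at every time scale. We enforce only $O(\log\log n)$ of these budgets by dynamic programming. Afterwards we satisfy the rest by inserting short delays.

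Fix $\epsilon\in(0,1]$ with $1/\epsilon$ an integer, and a target length $T>0$.

### 4.1 Derivations with Few Budgets

Dynamic programming with rounded cost vectors is familiar in query optimization [TK14]. We need it for a growing number of budgets, so we combine it with the classical balancing of expressions [Bre74, VSBR83].

**Lemma 3** *Consider a grammar whose rules have at most two symbols on the right. Each rule has a nonnegative rational cost and a* charge *in $\mathbb Z_{\ge0}^K$, and both add up over a derivation. Suppose every derivation uses at most $m$ rules. Given a start symbol and $y\in[1,Y]^K$, we can either find a derivation of charge at most $(1+\epsilon)y$ that costs no more than any derivation of charge at most $y$, or report that none of the latter exists. The time is polynomial in $m$ and the size of the grammar, multiplied by $(2+\epsilon^{-1}\log m\log Y)^{O(K)}$.*

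**Proof:** A *piece* is a partial derivation with at most four unexpanded symbols. Its *type* consists of its root symbol and the multiset of its unexpanded symbols. Let $J=2\lceil\log_{4/3}m\rceil$ and $\delta=\epsilon/(2J+2)$, so that $(1+\delta)^{J+1}\le1+\epsilon$. To *round* a vector is to raise each nonzero coordinate to the nearest power of $1+\delta$ that is at least as large.

We keep a table holding the cheapest piece found for each type and rounded charge. Initially it holds the single rules, with their charges rounded. In each of $J$ rounds, we try substituting each piece into each matching unexpanded symbol of each piece. If the result is a piece, we add the two rounded charges and round again. We discard any entry whose rounded charge exceeds $(1+\epsilon)y$ in some coordinate. Finally we return the cheapest complete derivation from the start symbol. The time bound follows by counting table entries, and rounded charges never underestimate true charges.

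Now fix a derivation of charge at most $y$. It is a tree of maximum degree three, which we split recursively by deleting edges. The *boundary* of a part is the set of tree edges leaving it.

A part with at least two nodes and at most three boundary edges has an edge whose deletion leaves at most $3/4$ of its nodes on each side. Each side has at most four boundary edges. A part with four boundary edges has an edge separating two of them from the other two, because the degree is at most three. Deleting it leaves two parts with three boundary edges each. The recursion therefore has depth at most $J$, and every part is a piece.

Consider a part of height $j$ in this recursion. By induction, after round $j$ the table holds a piece of the same type and no greater cost, whose rounded charge is at most $(1+\delta)^{j+1}$ times the charge of the part. Applying this to the whole derivation proves the lemma. ∎

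### 4.2 Choosing the Plan and the Fragments

Measure time in units of $\epsilon T/(4n^2)$, and round every weight up to an integer. The rounded weights are used in (O1) and (O2). Work is always computed from the original weights. Let $M=4n^2(1+1/\epsilon)$, which is $(1+\epsilon)T$ in the new units.

**Lemma 4** *An outline of length at most $T$ yields a strict outline for the rounded weights, with the same fragmentation and with integer deadlines at most $M$.*

**Proof:** Round the length of each window up to an integer and add $2n$. Any deadline grows by at most $(2n-1)(2n+1)<4n^2$. Every window length and every age grows by at least $2n$. The loads of a fragment involve fewer than $2n$ weights, so rounding increases any sum of them by less than $2n$. Thus (O1) and (O2) still hold. ∎

Put
$$\eta=\frac{4n^2}{\lceil\log_2 2n\rceil},\qquad y_q=\eta(1+\epsilon)^{q-1}\quad(1\le q\le K),$$
where $K$ is the least index with $y_K\ge M$. For fixed $\epsilon$ we have $K=O(\log\log n)$. A *draft* is defined like a strict outline with integer deadlines at most $M$, except that (O2) is replaced by the following condition.

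- **(O2′)** For each $q\le K$, the activities owned by $g$ and of age at most $y_q$ have total load on $g$ at most $(1+\epsilon)y_q$.

**Lemma 5** *In polynomial time we can find a plan and a draft whose work is at most that of every strict outline, of any plan, that has integer deadlines at most $M$ and is valid for the rounded weights. The search fails only if there is no such outline.*

**Proof:** A *port* describes a cut edge. It consists of an input of an operator, a supplier $o^*$ for it, the window $(s_0,e_0)$ of the consumer's pipeline, and the window $(s^*,e^*)$ of the supplier's pipeline. For a pipelining input, the two windows are equal. For a blocking input, $e_0<s^*$, and the transfer has window $(e_0,s^*)$. We also give each possible root a dummy pipelining edge of weight zero, with ports in which $s^*=0$. There are polynomially many ports.

For each port $P$ we compute a subplan rooted at $o^*$, with a fragmentation and windows that agree with $P$, such that its solid fragments satisfy (O1) and (O2′). Its work, including twice the weight of the port's edge, is denoted $\mathrm{best}(P)$. We maintain the invariant that $\mathrm{best}(P)$ is at most the work of every such subplan satisfying (O1) and (O2). Ports are processed from suppliers to consumers, and ports for which nothing is found are dropped.

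Let $g$ be the fragment containing $o^*$. If $g$ is divisible, it has no constraints. We then choose independently, for each input of $o^*$, a best port with consumer window $(s^*,e^*)$.

Suppose $g$ is solid. The deadline $b$ of $\mathrm{top}(g)$ is $e^*$ if the port's edge is pipelining and $s^*$ if it is blocking. We describe the choices for $g$ by a grammar with symbols
$$\langle o,j,s,e,z\rangle,\qquad 0\le j\le\deg o,\quad 0\le s<e\le M,\quad 0\le z\le e-s.$$
The symbol asserts that $o\in g$ and that the pipeline of $o$ has window $(s,e)$. It also asserts that $o$, its first $j$ inputs, and everything below those inputs contribute $z$ to the load of this pipeline on $g$.

To *charge $x$ at time $f$* is to add $x$ to every coordinate $q$ with $b<f\le b+y_q$. In the rules below, $c$ is the rounded weight of input $j$ of $o$, and $o'$ ranges over its suppliers. Costs and charges not mentioned are zero.

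1. *The operator itself.* If $z$ is the rounded weight of $o$, then $\langle o,0,s,e,z\rangle$ derives the empty string. This costs the original weight of $o$ and charges $z$ at time $e$.
2. *Uncut pipelining input.* $\langle o,j,s,e,z+z'\rangle\to\langle o,j-1,s,e,z\rangle\,\langle o',\deg o',s,e,z'\rangle$.
3. *Uncut blocking input.* $\langle o,j,s,e,z\rangle\to\langle o,j-1,s,e,z\rangle\,\langle o',\deg o',s',e',z'\rangle$, for $s'>e$.
4. *Cut pipelining input.* $\langle o,j,s,e,z+c\rangle\to\langle o,j-1,s,e,z\rangle$, for each port $P'$ of this input with consumer window $(s,e)$. This costs $\mathrm{best}(P')$ and charges $c$ at time $e$.
5. *Cut blocking input.* $\langle o,j,s,e,z\rangle\to\langle o,j-1,s,e,z\rangle$, for each port $P'$ of this input with windows $(s,e)$ and $(s',e')$ such that $c\le s'-e$. This costs $\mathrm{best}(P')$ and charges $c$ at time $s'$.

The start symbols are $\langle o^*,\deg o^*,s^*,e^*,z\rangle$. Let $c^*$ be the rounded weight of the port's edge. We require $z+c^*\le e^*-s^*$ if this edge is pipelining, and $c^*\le s^*-e_0$ if it is blocking.

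Derivations correspond exactly to choices of $g$, its windows and its outgoing ports that satisfy (O1). Every activity owned by $g$ has deadline greater than $b$, so coordinate $q$ of the charge is the load appearing in (O2′). A derivation has fewer than $2n$ rules.

Apply Lemma 3 to each start symbol with budgets $y_q$, and add twice the original weight of the port's edge to the cost. Keep the best result, including the divisible option if it is allowed. The conditions on a fragment depend only on its own choices and its ports, so the combined subplan satisfies (O1) and (O2′).

Conversely, any subplan satisfying (O1) and (O2) with $g$ solid gives a derivation of charge at most $y$. By induction, its work below each outgoing port $P'$ is at least $\mathrm{best}(P')$. The same induction covers divisible $g$. This proves the invariant, and we return the best solution over the root ports.

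The extra factor in the running time of Lemma 3 is $(\log n)^{O(\log\log n)}$, which is polynomial in $n$. ∎

### 4.3 Repairing the Small Scales

**The FindOutline Algorithm:**
**Input:** A plan space and a target $T$.
**Output:** A plan with a strict outline, or failure.

1. Compute a plan and a draft by Lemma 5.
2. For each non-leaf activity, call the edge to one child with the most descendants *heavy*. Call all other edges of the activity tree *light*.
3. Lengthen by $\eta$ the window of every activity whose edge to its parent is light, shifting its descendants accordingly.
4. Multiply all deadlines by $(1+\epsilon)^2$.

**Theorem 1** *FindOutline runs in polynomial time for fixed $\epsilon$. If some plan has an outline of length at most $T$ and work $W$, it returns a plan with a strict outline of length at most $(1+\epsilon)^4T$ and work at most $W$.*

**Proof:** Lemmas 4 and 5 give a draft of work at most $W$. A downward path has at most $\log_2 2n$ light edges, since each at least halves the number of descendants [ST83]. Step 3 therefore adds at most $\epsilon T$ to the length. The final length is at most $(1+\epsilon)^2(1+2\epsilon)T\le(1+\epsilon)^4T$.

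Step 3 decreases no window length and no age, so (O1) is preserved. Consider the activities owned by a solid fragment $g$ whose age after Step 3 is at most $y$.

If $y<\eta$, they are all reached from $\mathrm{top}(g)$ by heavy edges, so they lie on one path. Their windows are disjoint and lie in an interval of length $y$. By (O1), their load on $g$ is at most $y$.

If $y\ge\eta$, choose $q$ with $\min\{y,M\}\le y_q\le(1+\epsilon)y$. These activities had age at most $y_q$ in the draft. By (O2′), their load on $g$ is at most $(1+\epsilon)^2y$.

Step 4 thus restores (O2). Both conditions also hold for the original weights, which are no larger than the rounded ones. ∎

## 5 The Reserve Algorithm

Fix a strict outline of length $D$ and work $W$. We first execute it as if every solid fragment had a private processor, and then place the fragments on $p$ processors.

The difficulty is that the demand of a fragment can rise and fall many times. Fragments that fit together when placed may collide later. We give each fragment a *reservation* that covers its demand and never increases after the fragment is first used. The total reservation stays small, and greedy placement then works for all times at once.

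### 5.1 Shares

The following lemma is the proportional mapping of Pothen and Sun [PS93]. We read $0/0$ as 0.

**Lemma 6** *Let a rooted forest have nonnegative node weights $w_\tau$ with sum $W$, and let $F>0$. There are shares $\varphi_\tau\ge0$, positive wherever $w_\tau>0$, with the following properties. The shares of the roots sum to at most $F$. The shares of the children of $\tau$ sum to at most $\varphi_\tau$. Along any downward path, $\sum w_\tau/\varphi_\tau\le W/F$.*

**Proof:** Let $W_\tau$ be the weight of the subtree at $\tau$. Give share zero to subtrees of weight zero. Divide $F$ among the other roots, and each $\varphi_\tau$ among the other children of $\tau$, in proportion to subtree weights. A root with positive share has $W_\tau/\varphi_\tau=W/F$. A child $\sigma$ of $\tau$ with positive share has $W_\sigma/\varphi_\sigma=W_\tau/\varphi_\tau-w_\tau/\varphi_\tau$. The sum along a path telescopes. ∎

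In particular, nodes of which none is an ancestor of another have total share at most $F$.

Apply the lemma to the activity tree, with a parameter $F\le p$ to be chosen later. Put
$$d_\tau=(e_\tau-s_\tau)+w_\tau/\varphi_\tau>0 .$$
Let $E_\tau$ be the sum of $d_\sigma$ over the path from the root to $\tau$, including $\tau$. Then $E_\tau\le D+W/F$.

### 5.2 Runs on Private Processors

**Definition 7** *In a* run, *an activity is* ready *from the completion of its parent (time 0 for the root) until its own completion time $C_\tau$. While ready, it has a speed $v_\tau(t)\in[0,1/d_\tau]$, and it completes when the integral of its speed reaches 1. The* usage *of fragment $g$ is $u_g(t)=\sum_\tau v_\tau(t)\ell(\tau,g)$. We require $u_g(t)\le1$ for every solid $g$.*

While $\mathrm{top}(g)$ is ready, no other activity of $\mathcal A(g)$ is ready. During that time (O1) gives $u_g\le1$ for solid $g$ automatically. Hence a solid fragment only has to regulate the activities that it owns. By Lemma 1, different fragments do this independently.

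**Lemma 7** *There is a run that ends by time $2D+W/F$.*

**Proof:** An activity without a solid owner runs at speed $1/d_\tau$ as soon as it is ready. Each solid fragment $g$ considers its ready owned activities in order of deadline. It gives each the largest speed, up to $1/d_\tau$, that keeps $u_g\le1$.

We prove $C_\tau\le E_\tau+e_\tau$ by induction from the root. The step is immediate if $\tau$ has no solid owner.

Otherwise, let $g$ be the owner and let $\alpha=\mathrm{top}(g)$. At every time between $C_\alpha$ and $C_\tau$, some activity $\sigma\ne\alpha$ on the path from $\alpha$ to $\tau$ is ready, and $g$ owns it. The times at which this $\sigma$ has full speed total at most $E_\tau-E_\alpha$. At all other times, the whole capacity of $g$ goes to owned activities with deadline at most $e_\sigma\le e_\tau$. By (O2), these times total at most $e_\tau-e_\alpha$. Adding both bounds to $C_\alpha\le E_\alpha+e_\alpha$ completes the induction. ∎

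**Lemma 8** *There is a run that ends by time $6(D+W/F)$ in which each activity runs during one interval at constant speed.*

**Proof:** Activities without a solid owner are treated as before. Let $g$ be solid and let $\alpha=\mathrm{top}(g)$. Put an activity $\tau$ owned by $g$ in class $j\in\mathbb Z$ if
$$2^{j-1}<E_\tau-E_\alpha\le2^j .$$
Let $X_j$ be the load of class $j$ on $g$. The age of $\tau$ is at most $E_\tau-E_\alpha$, so (O2) gives $\sum_{i\le j}X_i\le2^j$.

Each class induces a forest. Apply Lemma 6 to it with weights $\ell(\tau,g)$ and total share 1, and call the shares $\psi_\tau$. Starting at time $C_\alpha$, execute the nonempty classes one after another in increasing order. Within a class, start each activity as soon as it is ready, and run it at constant speed for time $\max\{d_\tau,\ell(\tau,g)/\psi_\tau\}$.

A running activity contributes at most $\psi_\tau$ to $u_g$, so $u_g\le1$. Class $j$ takes time at most $2^j+X_j$. An activity $\tau$ in class $j$ therefore has
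$$C_\tau-C_\alpha\le\sum_{i\le j}(2^i+X_i)\le3\cdot2^j<6(E_\tau-E_\alpha).$$
Induction from the root gives $C_\tau\le6E_\tau$. ∎

Both runs have $O(n)$ changes of speed. Their event times solve triangular linear systems whose coefficients have polynomial size, so both can be computed in polynomial time.

### 5.3 Placing the Fragments

Fix a run. For $\tau\in\mathcal A(g)$ define
$$\rho(\tau,g)=\max\Big\{\frac{\ell(\tau,g)}{d_\tau},\ \sum_{\sigma\text{ a child of }\tau\text{ owned by }g}\varphi_\sigma\Big\}.$$
The first term covers what $\tau$ needs now, and the second covers what its descendants may need later. Let $R_g(t)$ be the sum of $\rho(\tau,g)$ over the activities of $\mathcal A(g)$ that are ready at time $t$. Let $b_g$ be the time at which $\mathrm{top}(g)$ becomes ready.

**Lemma 9** *At all times, $u_g\le R_g\le F$ and $\sum_gR_g\le2F$. Moreover, $R_g$ is zero before $b_g$ and nonincreasing from $b_g$ on.*

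**Proof:** Since $w_\tau/d_\tau\le\varphi_\tau$, the first terms in $\rho(\tau,g)$ sum over $g$ to at most $\varphi_\tau$. By Lemma 1, so do the second terms. Hence
$$\rho(\tau,g)\le\varphi_\tau\qquad\text{and}\qquad\sum_g\rho(\tau,g)\le2\varphi_\tau .$$
No ready activity is an ancestor of another, so the ready activities have total share at most $F$. This gives both upper bounds. The inequality $u_g\le R_g$ follows from $v_\tau\le1/d_\tau$.

No activity of $\mathcal A(g)$ is ready before $b_g$. Afterwards, $R_g$ changes only when some $\tau\in\mathcal A(g)$ completes and is replaced by its children $\sigma$ owned by $g$. They contribute $\sum_\sigma\rho(\sigma,g)\le\sum_\sigma\varphi_\sigma\le\rho(\tau,g)$, so $R_g$ does not increase. ∎

**The Reserve Algorithm:**
**Input:** A strict outline, a parameter $F\le p$, and a run.
**Output:** A schedule on $p$ processors.

1. For each solid fragment $g$, create one item with reservation $\min\{1,R_g(t)\}$.
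2. For each divisible fragment $g$, create $p$ items with reservation $R_g(t)/p$ each.
3. Consider the items in order of $b_g$. Put each on a processor whose previously placed items have the least total reservation at time $b_g$.
4. Let $a_{gk}$ be the fraction of the items of $g$ placed on processor $k$. Set $a_{ik}=a_{gk}$ for every $i\in g$.
5. Execute the run with this allocation, slowed down by the factor $1+2F/p$.

**Lemma 10** *Reserve produces a lock-step schedule. The schedule is steady if the run comes from Lemma 8. The allocation is 0-1 if all fragments are solid.*

**Proof:** Every item has reservation at most 1. When an item is placed, the chosen processor holds reservation at most $2F/p$, by Lemma 9 and averaging. It holds at most $1+2F/p$ after the placement. Reservations of placed items never increase, so every processor satisfies this bound at all times.

An uncut edge lies inside a solid fragment and costs nothing. For a cut edge we use $h(x,y)\le x+y$. Thus $L(\tau,k)\le\sum_ga_{gk}\ell(\tau,g)$, and
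$$\sum_\tau v_\tau(t)L(\tau,k)\le\sum_ga_{gk}u_g(t)\le1+2F/p .$$
The last inequality holds because the reservation of each item covers its part of the usage. After the slowdown, no processor is overloaded. The remaining claims are immediate from the construction. ∎

**Theorem 2** *From a strict outline of length $D$ and work $W$ we can compute, in polynomial time, a lock-step schedule of response time at most $4(D+W/p)$. We can also compute a steady schedule of response time at most $14.4\,D+20.6\,W/p$.*

**Proof:** Apply Lemma 10 to the run of Lemma 7 with $F=p/2$, and to the run of Lemma 8 with $F=0.7p$. ∎

We can now prove the main result.

**Theorem 3** *For every fixed $\epsilon>0$ there is a deterministic polynomial-time algorithm that, given a plan space and $p$, returns a plan and a lock-step schedule with the following guarantee.*

1. *If partitioning is forbidden, the response time is at most $8+\epsilon$ times that of any 0-1 schedule of any plan.*
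2. *If partitioning is allowed, it is at most $16+\epsilon$ times that of any schedule of any plan.*

*The algorithm can instead return a steady schedule, with ratios $35+\epsilon$ and $70+\epsilon$ respectively.*

**Proof:** Let $W_0$ be the least total operator weight of a plan, found by ordinary dynamic programming. That plan runs on one processor in time $W_0$, and no schedule of any plan beats $W_0/p$. We may thus assume $W_0>0$ and compare with a schedule whose response time $T^*$ lies in $[W_0/p,\,W_0]$.

Try every target $T=(1+\epsilon)^jW_0/p$, for integers $j\ge0$, up to $2(1+\epsilon)W_0$. Apply Theorem 2 to each outline returned by FindOutline, and keep the best schedule.

One of the targets satisfies $\kappa T^*\le T\le(1+\epsilon)\kappa T^*$. By Lemma 2 and Theorem 1, it yields $D\le(1+\epsilon)^5\kappa T^*$ and $W\le\kappa pT^*$. Theorem 2 gives ratios $8\kappa(1+\epsilon)^5$ and $35\kappa(1+\epsilon)^5$. Rescaling $\epsilon$ completes the proof. ∎

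For a tree of two operators, [CHM95] shows that it is optimal either to use one processor or to spread both operators evenly over all processors. An approximate form of this holds for every tree.

**Corollary 1** *With partitioning allowed, ratio 20 is attained in polynomial time by lock-step schedules in which each operator either runs on one processor or is spread evenly over all $p$.*

**Proof:** Place only the solid fragments by Reserve, and spread the divisible ones evenly. Total usage is at most $F$ at all times, so the divisible fragments add at most $F/p$ to each processor. A slowdown of $1+3F/p$ therefore suffices. With $F=0.4p$, Lemma 7 gives response time at most $4.4D+5.5W/p$. The ratio is $19.8(1+\epsilon)^5$. ∎

## 6 Hardness of Approximation

We now show that the approximation scheme for POT cannot be extended to trees with both kinds of edges. Time runs forward in this section. We use the following theorem of Petrank [Pet94] on three-dimensional matching.

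*There is a constant $\gamma>0$ for which the following is NP-hard. We are given disjoint sets $X_1,X_2,X_3$ of size $m$, and $q$ triples in $X_1\times X_2\times X_3$, with each element in at least one and at most three triples. We must distinguish instances with $m$ disjoint triples from instances with no $(1-\gamma)m$ disjoint triples.*

Note that $q\le3m$. We build long chains of pipelines, each tied to one processor, whose demands spell out codewords. Chains can share a processor efficiently only if their codewords agree.

### 6.1 The Construction

Give each element $u$ a word $z_u\in\{0,1\}^N$, where $N=O(\log m)$ is a multiple of 100, so that no two words have a common subsequence of length $0.99N$. A given word shares such a subsequence with at most
$$\binom{N}{N/100}^2 2^{N/100}\le2^{0.18N}$$
words. Greedy selection therefore finds the words in polynomial time, as in [SZ99].

Create one *large* item for each triple. For an element lying in $d$ triples, create $d$ *small* items and *mark* one of them. This device comes from the reduction to 4-Partition in [GJ79]. A small item of an element of $X_c$ has *class* $c$, and there are $q$ items of each class.

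Each item $a$ has values $\mu_a(1),\dots,\mu_a(N)$. Put $\theta=10^{-5}$, $(r_1,r_2,r_3)=(0,100,300)$ and $(f_1,f_2,f_3)=(8,8,-16)$. A small item of $u\in X_c$ has values
$$\mu_a(i)=0.05+\theta\big(r_c+f_c\cdot[a\text{ is marked}]+2^{c-1}z_u(i)\big).$$
The large item of $(u_1,u_2,u_3)$ has values
$$\mu_a(i)=0.85-\theta\big(400+z_{u_1}(i)+2z_{u_2}(i)+4z_{u_3}(i)\big).$$
Small values lie in $[0.05,0.054]$ and large values lie in $[0.845,0.846]$.

**Lemma 11** *Take one value of a large item and one value from each of at most three small items, at arbitrary indices. They sum to 1 if and only if all of the following hold: there is one small item of each class; these are all marked or all unmarked; and the bit in each small value equals the corresponding bit in the large value.*

**Proof:** Fewer than three small values are not enough. With three, the terms for marks and bits total less than $100\theta$ in absolute value. The $r_c$ must therefore sum to 400, which forces one item of each class. The marks then contribute a multiple of $8\theta$, and the bits contribute at most $7\theta$ in absolute value. Both contributions must vanish, which gives the other two conditions. The converse is immediate. ∎

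Let $Q=10^7$. Let $R$ be a sufficiently large constant multiple of $Q$, and put
$$\delta=1/R,\qquad H=NR,\qquad p=5q,\qquad B=3pH/\delta .$$
For each item $a$, build a chain of $H$ pipelines called *steps*. The chain has $R$ consecutive steps for each index $i=1,\dots,N$.

A step of index $i$ contains an *anchor* operator of weight $\mu_a(i)$. It also contains a *pacer*, which is a pair of operators of weight $1/2$ joined by a pipelining edge of weight $B$. One of the pair feeds the anchor through a pipelining edge of weight zero.

Each anchor feeds the next through a blocking edge of weight $B$. The last anchors of all chains feed a root of weight zero through blocking edges of weight zero.

At each index, the values of all items sum to $q$. There are $4q$ chains, so the total operator weight is $pH$.

### 6.2 Analysis

**Lemma 12** *If there are $m$ disjoint triples, the tree has a steady 0-1 schedule of response time $H$.*

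**Proof:** Group each large item with one small item of each of its elements. Use marked items exactly for the $m$ disjoint triples. Give the anchors of each group one processor, and give the pacers of each chain a processor of their own. By Lemma 11, all chains can execute one step per unit of time. ∎

**Lemma 13** *If the tree has any schedule of response time at most $(1+\delta/3)H$, there are more than $(1-\gamma)m$ disjoint triples.*

**Proof:** We first remove partitioning. No edge can cost more than $2pH$ in total. By (1), each edge $ij$ of weight $B$ has $\sum_ka_{ik}a_{jk}\ge1-\delta/3$. Its ends therefore have the same home, which holds at least $1-\delta/3$ of each.

Move every operator other than the root entirely to its home. All edges become free, and each load $L(\tau,k)$ grows by a factor of at most $1/(1-\delta/3)$. We obtain a schedule of response time at most $(1+\delta)H=H+N$. In it, each pacer is on one processor, and all anchors of an item are on one processor, its *host*.

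When a processor holds both the anchor and the pacer of a step, we attribute its time to them in proportion to their weights. Extend the intervals of the steps so that each chain covers an initial segment of time without gaps. Every step has length at least 1 because of its pacer. Below, $O(\cdot)$ hides constants that depend on $Q$ and $\gamma$, but not on $R$.

*Slow steps and frames.* Call a step *slow* if its length exceeds $1+1/Q$. A chain has at most $QN$ slow steps, of total length at most $(Q+1)N$.

Divide $[0,H]$ into *frames* of length $Q$. A frame is *regular* for item $a$ if all steps of $a$ that meet it are not slow and have the same index $i$. All but $O(N)$ frames are regular for $a$. A regular frame contains at least $Q-3$ steps of $a$ and meets at most $Q+2$. The anchors of $a$ therefore receive time within 3 of $Q\mu_a(i)$ during it.

*Good processors.* Define the *waste* of a processor as the time in $[0,H]$ that it spends idle or on pacers of slow steps. Total idle time is at most $pN$, so total waste is at most $5qN+4qQN\le27mQN$.

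A processor cannot host two large items, or one large item and four small ones, since their total weight exceeds $(1+\delta)H$. Hence exactly $q$ processors host a large item. Call such a processor *good* if its waste is at most $27QN/\gamma$. Fewer than $\gamma m$ of the $q$ fail to be good.

Fix a good processor $k$, hosting the large item $a$. Call a frame *clean* if it is regular for every item hosted by $k$ and contains at most one unit of the waste of $k$. All but $O(N)$ frames are clean.

*Values in a clean frame sum to 1.* Suppose a step that is not slow has its pacer on $k$ and has its interval $I$ inside a clean frame. The pacer leaves at most $1/Q$ of processor $k$'s time in $I$ for anchors. Some step of $a$ overlaps $I$ in length at least $1/2$, because all steps have length at least 1. This step is not slow, so its anchor receives at most $1/2+2/Q<0.845$ time in total. That is impossible.

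Thus pacers of steps that are not slow can use $k$ only within distance $1+1/Q$ of the ends of the frame, for at most 3 units of time. The anchors on $k$ therefore receive between $Q-4$ and $Q$ time in the frame. At most four items are hosted by $k$, so their current values sum to within $16/Q<\theta$ of 1. All values are multiples of $\theta$, so the sum is exactly 1.

*Decoding.* For large $R$, clean frames exist. By Lemma 11, processor $k$ hosts one small item of each class, and these are all marked or all unmarked. Let one of them belong to $u'\in X_c$, and let $u$ be the element of $X_c$ in the triple of $a$.

Each clean frame gives a pair of indices $(i,i')$ with $z_u(i)=z_{u'}(i')$. Both indices are nondecreasing in time. View these pairs as the edges of a bipartite multigraph. It has at least $NR/Q-O(N)$ edges. Its degrees are at most $(1+1/Q)R/Q$, since each index has only $R$ steps.

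By König's edge-coloring theorem, the multigraph has a matching of size at least
$$\frac{(1-O(1/R))\,N}{1+1/Q},$$
which is at least $0.99N$ for large $R$. The edges of this matching increase strictly in both indices, so they form a common subsequence of $z_u$ and $z_{u'}$. Hence $u=u'$.

Every good processor therefore hosts a triple together with small items of its own three elements. The good processors host more than $q-\gamma m$ of the $q$ items of class 1, and so more than $(1-\gamma)m$ of the marked ones. On each such processor all three small items are marked. Each element has only one marked item, so the triples on these processors are disjoint. ∎

The construction takes polynomial time. Lemmas 12 and 13 give the following theorem, with $\delta_0=\delta/3$.

**Theorem 4** *There is a constant $\delta_0>0$ for which the following is NP-hard. Given one operator tree, $p$ and $H$, distinguish the case in which there is a steady 0-1 schedule of response time $H$ from the case in which every schedule has response time greater than $(1+\delta_0)H$. Consequently, unless P = NP, neither OT nor OTP has a polynomial-time approximation scheme, whether schedules are general, lock-step or steady.*

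## 7 Future Work

Operator tree scheduling has a constant performance ratio, and that ratio cannot be made arbitrarily close to 1 unless P = NP. The gap between our constants and $1+\delta_0$ is large. We do not know whether a ratio of 2 is attainable.

The polynomial in the running time of FindOutline has high degree. Reserve accepts any strict outline, so a fast rule for finding good outlines, in the style of the LocalCuts algorithm of [CHM95], would give a fast scheduler.

The machine model also remains to be extended. Operators that must run where their data is stored are not covered by our placement argument. Memory poses a further problem, because slowing a pipeline down reduces its demand for processors but not its demand for space.
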